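\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\def\E{\mathsf{E}}
\def\Prob{\mathsf{Pr}}
\def\Var{\mathsf{Var}}
\def\R{\mathbb{R}}
\def\dev#1{[\![#1]\!]}
\def\tp{^{\top}}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cP{\mathcal{P}}

\begin{document}

\begin{center}
{\Large\bf The local stochastic Lipschitz condition for nonsmooth
losses: an exact criterion on the noise}\\[1em]
Short title: LSL without smoothness\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The local stochastic Lipschitz coefficient of an empirical loss is
known to be $O(\sqrt{N\ln p})$ when the loss is smooth and the parameter
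domain is bounded. We determine the laws of additive noise for which
this rate holds for all Lipschitz losses, on the whole of $\R^p$. It is
necessary and sufficient that the dyadic histograms of the noise have
finite Gaussian width in the Hellinger distance and that its tail be
$O(1/\ln\ln x)$. The same two quantities give the asymptotic worst case
coefficient up to absolute constants. For general Lipschitz losses, with
no condition on the responses, we obtain a sharp bound on average over
the intercept. An application to Lasso is given.
\end{abstract}

\section{Introduction}
Let $X_1,\ldots,X_N\in\R^p$ be fixed covariates and $Y_1,\ldots,Y_N$
independent responses. Given loss functions $\gamma_i(t,y)$ and a set
$D_0\subset\R^p$, a Lasso estimator minimizes
\begin{equation}\label{eq:lasso}
\sum_{i\le N}\gamma_i(X_i\tp v,Y_i)+\lambda\|v\|_1,\qquad v\in D_0.
\end{equation}
The tuning parameter $\lambda$ has to dominate the slope of the random
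part of the loss, as seen from a target value $\theta$. With
$\dev Z=Z-\E Z$, the largest such slope within distance $R$ is
\begin{equation}\label{eq:Lambda}
\Lambda(\theta,R)=\sup_{0<\|v-\theta\|_1\le R}\frac1{\|v-\theta\|_1}
\Big|\sum_{i\le N}\dev{\gamma_i(X_i\tp v,Y_i)-\gamma_i(X_i\tp\theta,Y_i)}\Big|.
\end{equation}
We write $\Lambda(\theta)$ when $R=\infty$. Following Chi \cite{chi1},
an upper tail bound for \eqref{eq:Lambda} is called a local stochastic
Lipschitz (LSL) condition.

Suppose the covariates are bounded. If $\partial\gamma_i/\partial t$ is
bounded by $F_1$ and is $F_2$-Lipschitz, then \cite{chi1} gives a bound
of order $(F_1+F_2R)\sqrt{N\ln p}$, which \cite{chi2} extends to losses
with several linear arguments. Other analyses of Lasso avoid
\eqref{eq:Lambda}. For convex losses it is enough to control one radius
\cite{vdg}. For nonconvex losses one replaces the denominator by
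$\max(\|v-\theta\|_1,\delta_N)$ and takes a union bound over finitely
many dyadic shells \cite{sbg,bp}. In this way Beyhum and Portier
\cite[Proposition 3]{bp} obtain the order $\sqrt{N\ln(Np)}$ for bounded
Lipschitz losses, with $\delta_N=\sqrt{\ln(2p)/N}$ and
$R=o(\sqrt{N/\ln p})$. A union bound cannot handle infinitely many
shells, and difference quotients of random Lipschitz functions can
indeed behave badly. See Tian and Royset \cite{tr1,tr2} for negative and
positive results on related laws of large numbers.

In regression the loss is $\rho(y-t)$, so the noise chooses the point
at which the difference quotients of $\rho$ are taken. A Lipschitz
function is differentiable almost everywhere, and one may hope that the
noise can replace the smoothness of the loss. This leads to the question
of the article. \emph{For which noise laws is $\Lambda(\theta)$ of order
at most $\sqrt{N\ln p}$ for all Lipschitz losses, with no cutoff at
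small or at large distances?}

We give a necessary and sufficient condition. Up to absolute constants,
the worst case of $\E\Lambda(\theta)$ for large $N$ is
$\sqrt N\,[\sqrt{\ln(2p)}+K(\mu)]$, where $K$ is an explicit functional
of the standardized noise law $\mu$. It is finite under very weak
integrability conditions, for example for Gaussian and Cauchy noise.
However, no integrability condition on the density characterizes it: a
density on $[0,1]$ can satisfy the criterion while a rearrangement of it
does not.

The upper bound combines Dorronsoro's quantitative differentiation
theorem \cite{dor}, Maurer's contraction inequality \cite{maurer} and
bracketing \cite{agoz,tal} with a change of measure on each cell of a
chaining partition. The passage from difference quotients to dyadic
martingales is classical; see for example \cite{nicolau}. The lower
bound uses a loss whose derivative is the cosine of a function of
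bounded mean oscillation. Its construction draws on Zahorski's
nondifferentiable functions \cite{zah}, on the Coifman--Rochberg theorem
about logarithms of maximal functions \cite{cr}, and on the idea, from
sequential prediction, of charging a price for each restart \cite{hw}.

Section \ref{sec:lsl} states the criterion, followed by a result for
general losses. Section \ref{sec:app} applies the criterion to Lasso.
Section \ref{sec:proofs} contains the proofs.

\subsection{Notation}
The letters $c$ and $C$ denote positive absolute constants whose values
may change. The vectors $e_j$ form the standard basis, and $\eps_i$,
$\eps_{ik}$ are independent Rademacher variables, independent of
everything else. The dyadic intervals of level $k$ are
$[j2^{-k},(j+1)2^{-k})$, $j\in\mathbb Z$, and $I_k(x)$ is the one that
contains $x$. We use $|\cdot|$ for both Lebesgue measure and
cardinality. The interval $3I$ has the same center as $I$ and three
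times its length.

\subsection{Notes}
The upper bounds below use the $\ell_1$ norm only through Lemma
\ref{lem:reduce}. They hold for any norm whose dual satisfies
$\|X_i\|_*\le1$, with $\sqrt{N\ln(2p)}$ replaced by
$\sqrt N+\E\|\sum_i\eps_iX_i\|_*$.

As in \cite{chi1}, the base point $\theta$ is arbitrary. We show that
one loss at an arbitrary base point has the same worst case as $N$
different losses at the true parameter. For one loss at the true
parameter our condition is sufficient, and we do not claim that it is
necessary.

\section{Local stochastic Lipschitz condition}\label{sec:lsl}
The following normalization is in force throughout.

\begin{assumption}[Boundedness]\label{a:bdd}
$|X_{ij}|\le1$ for all $i,j$. Each $\gamma_i(t,y)$ is measurable and is
$1$-Lipschitz in $t\in\R$.
\end{assumption}

\subsection{Additive noise}
\begin{assumption}[Additive noise]\label{a:add}
$\gamma_i(t,y)=\rho(y-t)$ and $Y_i=X_i\tp\theta^*+\xi_i$, where
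$\xi,\xi_1,\ldots,\xi_N$ are i.i.d.\ with a law $\mu$ that is not a
point mass.
\end{assumption}

Let
$$
S(N,p)=\sup_{\rho,X,\theta}\E\Lambda(\theta),
$$
where the supremum is over all $1$-Lipschitz $\rho$, all designs as in
Assumption \ref{a:bdd}, and all $\theta\in\R^p$. Always $S(N,p)\le2N$.
Replacing $\xi$ by $a+b\xi$ with $b>0$ does not change $S(N,p)$, because
$y\mapsto\rho(a+by)/b$ is again $1$-Lipschitz.

The histogram of $\mu$ at level $k$ is the density
$f_k(x)=2^k\mu(I_k(x))$. With $B$ a two-sided Brownian motion, define
\begin{gather*}
W(\mu)=\E\sup_{k\ge1}\int\sqrt{f_k}\,dB,\qquad
\tau(\mu)=\sup_{x\ge3}\sqrt{\Prob\{|\xi|>x\}\ln\ln x},\\
K(\mu)=W(\mu)+\tau(\mu).
\end{gather*}
Thus $W(\mu)$ is the Gaussian width of the sequence of histograms under
the Hellinger distance
$$
H(k,l)=\|\sqrt{f_k}-\sqrt{f_l}\|_{L^2(\R)}.
$$

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:bdd} and \ref{a:add}, the following hold.
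\begin{enumerate}
\item[1)] For all $N$ and $p$,
\begin{equation}\label{eq:upper}
S(N,p)\le C\sqrt N\,\big[\sqrt{\ln(2p)}+K(\mu)\big].
\end{equation}
Moreover,
$\Prob\{\Lambda(\theta)>S(N,p)+\sqrt{2N\ln(1/q)}\}\le q$ for all
$\theta\in\R^p$ and $q\in(0,1)$.
\item[2)] If $\kappa:=\min\{\mu(-\infty,0],\ \mu[0,1],\ \mu[1,\infty)\}>0$,
then for every $p$,
\begin{equation}\label{eq:lower}
\liminf_{N\to\infty}\frac{S(N,p)}{\sqrt N}\ge
c\kappa\,\big[\sqrt{\ln(2p)}+K(\mu)\big].
\end{equation}
\end{enumerate}
\end{theorem}

If $\mu$ has no atoms, an affine change puts its quartiles at $0$ and
$1$. Then $\kappa=1/4$, and the two bounds agree up to an absolute
constant. Laws with atoms are covered by the next result.

\begin{theorem}\label{thm:sing}
If $\mu$ is not absolutely continuous, there is $c_\mu>0$ such that
$S(N,p)\ge c_\mu N$ for all $N$ and $p$. If $\mu$ is absolutely
continuous, then $S(N,p)=o(N)$ whenever $\ln(2p)=o(N)$.
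\end{theorem}

Together these give the criterion, with no normalization of $\mu$.

\begin{cor}\label{cor:iff}
The following are equivalent: (a) $S(N,p)=O(\sqrt{N\ln(2p)})$ uniformly
in $N$ and $p$; (b) $S(N,1)=O(\sqrt N)$; (c) $K(\mu)<\infty$.
\end{cor}

The criterion is usually easy to verify.

\begin{cor}\label{cor:int}
Let $\mu$ have density $f$, and put $Z=\ln\ln(3+|\xi|+f(\xi))$. Then
$$
K(\mu)\le C+C\int_0^\infty\sqrt{\Prob\{Z>z^2\}}\,dz.
$$
In particular, $K(\mu)<\infty$ if $\E Z^\alpha<\infty$ for some
$\alpha>1$.
\end{cor}

No $\alpha<1$ suffices. Indeed, a bounded density with tail
$(\ln\ln x)^{-\alpha'}$, where $\alpha<\alpha'<1$, has
$\E Z^\alpha<\infty$ and $\tau(\mu)=\infty$. On the other hand, a
log-concave density of variance $1$ is bounded by $1$. Hence
$S(N,p)\le C\sqrt{N\ln(2p)}$ for all log-concave noise, with one
constant $C$.

\begin{example}
We construct two densities on $[0,1]$ that are rearrangements of each
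other, only one of which satisfies the criterion. Let $a_j=2^{4^j}$ for
$j\ge1$, and cut $[2^{-j},2^{1-j})$ into $n_j$ equal pieces, where either
$n_j\equiv1$ or $n_j\equiv a_j$. Give each piece $P$ a window of levels
$\{k_P,\ldots,k_P+a_j\}$ with $2^{-k_P}\le|P|$, so that all the windows
are disjoint. In each interval of level $k_P$ inside $P$, put
$f=2^{a_j}$ on the leftmost subinterval of level $k_P+a_j$, and $f=0$
elsewhere. In both cases $f(\xi)=2^{a_j}$ with probability $2^{-j}$.

On $P$ we have $f_k=1$ before the window and $f_k=f$ after it. Within
the window, $\int_P\sqrt{f_kf_l}=|P|2^{-|k-l|/2}$. If $n_j\equiv1$,
Sudakov's inequality gives $W(\mu)\ge c\sqrt{2^{-j}\ln a_j}$ for all
$j$, so $W(\mu)=\infty$.

Let $n_j\equiv a_j$. The completed windows contribute to
$\int(\sqrt{f_k}-\sqrt{f_1})\,dB$ a partial sum of the independent
variables $\int_P(\sqrt f-1)\,dB$, whose variances add up to at most
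$2$. There is at most one more term, from the current window. For each
$j$ there are at most $a_j^2$ such terms, each of variance at most
$1/a_j$. Therefore
$W(\mu)\le C+C\sum_j\sqrt{(\ln a_j)/a_j}<\infty$. \qed
\end{example}

\subsection{General loss function}
Under Assumption \ref{a:bdd} alone, $\Lambda(\theta,R)$ can be of order
$N$ for every $R>0$, as the proof of Theorem \ref{thm:sing} shows. If
the model has an intercept, such base points are exceptional.

\begin{theorem}\label{thm:general}
Under Assumption \ref{a:bdd}, suppose $X_{i1}=1$ for all $i$. Then for
all $\theta\in\R^p$ and $\delta,R\in(0,\infty)$,
$$
\frac1\delta\int_0^\delta\E\Lambda(\theta+xe_1,R)\,dx\le
C\sqrt{N\,[\ln(2p)+\ln\ln(3+R/\delta)]}.
$$
For any $p,\delta,R$ and all large $N$, there is a model with smooth
losses for which the reverse inequality holds with $c$ in place of $C$.
\end{theorem}

So, on average over the intercept, the bound of \cite{chi1} needs no
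differentiability, and its factor $R$ improves to $\sqrt{\ln\ln R}$.

\section{An application to high dimensional Lasso}\label{sec:app}
Let Assumptions \ref{a:bdd} and \ref{a:add} hold with $K(\mu)<\infty$.
The set $D_0$ is arbitrary and may be $\R^p$. Suppose $\theta\in D_0$
minimizes the expected loss, in the sense that
$$
\mathcal E(v):=\sum_{i\le N}\E[\rho(Y_i-X_i\tp v)-\rho(Y_i-X_i\tp\theta)]\ge0,
\qquad v\in D_0.
$$
Let $J$ be the support of $\theta$, and let $M_q$ be the right side of
\eqref{eq:upper} plus $\sqrt{2N\ln(1/q)}$. The usual argument
\cite{brt,chi1} now gives the following.

\begin{theorem}\label{thm:lasso}
Set $\lambda=2M_q$. With probability at least $1-q$, the following hold
for every $\widehat\theta\in D_0$ at which \eqref{eq:lasso} is no larger
than at $\theta$.
\begin{enumerate}
\item[1)] $\widehat\theta-\theta$ lies in the cone
$\{h:\|h_{J^c}\|_1\le3\|h_J\|_1\}$. In particular, $\widehat\theta=0$ if
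$\theta=0$.
\item[2)] Suppose $\mathcal E(\theta+h)\ge\nu N\min(\|h\|_2,\|h\|_2^2)$
for all $h$ in the cone with $\theta+h\in D_0$. If
$3M_q\sqrt{|J|}<\nu N$, then
$\|\widehat\theta-\theta\|_2\le3M_q\sqrt{|J|}/(\nu N)$.
\end{enumerate}
\end{theorem}

The rate in 2) is the familiar $\sqrt{|J|\ln p/N}$. Statement 1) holds
with no remainder, no convexity and no curvature condition, which does
not follow from a bound with a cutoff $\delta_N$.

\begin{example}
Let $\rho(y)=\min(|y|,a)$, let $D_0=\R^p$, and let $\mu$ be a centered
Cauchy law of unknown scale. The loss is neither convex nor
differentiable. As $\mu$ is symmetric and unimodal, $\theta=\theta^*$
minimizes the expected loss. By affine invariance, $K$ may be evaluated
at the standard Cauchy law. Theorem \ref{thm:lasso} therefore applies
with $\lambda=C\sqrt{N\ln(2p/q)}$, whatever the scale and the value of
$a$. \qed
\end{example}

\section{Proofs}\label{sec:proofs}
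Let $T$ be a finite set. A sequence $(\cA_n)_{n\ge0}$ of successively
finer partitions of $T$ is admissible if $|\cA_0|=1$ and
$|\cA_n|\le2^{2^n}$. The cell of $\cA_n$ that contains $k$ is
$\cA_n(k)$. For an increasing set function $\Delta\ge0$, put
$$
\Gamma(T,\Delta)=\inf_{(\cA_n)}\max_{k\in T}\sum_{n\ge0}2^{n/2}\Delta(\cA_n(k)).
$$
A pseudometric $d$ is identified with the set function $d(A)$, the
diameter of $A$. We use four known results.

\medskip\noindent
(F1) \emph{Gaussian processes} \cite[Chapter 2]{tal}. If $(G_k)_{k\in T}$
is centered Gaussian and $d(k,l)^2=\E(G_k-G_l)^2$, then
$c\,\Gamma(T,d)\le\E\max_kG_k\le C\,\Gamma(T,d)$. If $T$ has $n$ points
at mutual distance at least $\delta$, then
$\E\max_kG_k\ge c\delta\sqrt{\ln n}$ (Sudakov's inequality).

\medskip\noindent
(F2) \emph{Bracketing} (\cite{agoz}; \cite[Section 14.1]{tal}). If
$F_1,\ldots,F_N$ are i.i.d.\ centered bounded random vectors in $\R^T$,
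then
\begin{equation}\label{eq:bracket}
\E\max_k\sum_iF_{ik}\le C\sqrt N\,\Gamma(T,\Delta),\qquad
\Delta(A)^2=\frac1N\sum_i\E\max_{k,l\in A}(F_{ik}-F_{il})^2.
\end{equation}
This remains true if the $F_i$ are independent with different laws. To
see this, apply it to $N$ samples from the average of the laws,
generated by first drawing uniform labels $i$. By Jensen's inequality,
deleting the samples with repeated labels does not increase the expected
maximum. Each label is drawn with the same probability, which is at
least $1-1/e$. A second use of Jensen's inequality, over the labels,
gives the claim.

\medskip\noindent
(F3) \emph{Vector contraction} \cite{maurer}. Let $\psi_i$ be real valued
and $\Psi_i$ be $\R^m$-valued functions on a countable set, with
$|\psi_i(z)-\psi_i(z')|\le\|\Psi_i(z)-\Psi_i(z')\|_2$. Then
$$
\E\sup_z\sum_i\eps_i\psi_i(z)\le\sqrt2\,\E\sup_z\sum_{i,j}\eps_{ij}\Psi_{ij}(z).
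$$

\noindent
(F4) \emph{Quantitative differentiation} (\cite{dor}; see
\cite[Theorem 1.1]{orponen}). Let $\rho$ be $1$-Lipschitz on $\R$, and
let $\beta(I)=|I|^{-1}\inf_\ell\sup_{3I}|\rho-\ell|$, the infimum being
over affine $\ell$. Then $\sum_{I\subset I'}\beta(I)^2|I|\le C|I'|$ for
every dyadic $I'$, where the sum is over dyadic $I$.

\medskip
We use (F4) as follows. Let $m_k(x)$ be the average of $\rho'$ on
$I_k(x)$, and let $\beta_k(x)=\min\{2,4\beta(I_k(x))\}$. Both are
constant on intervals of level $k$. Comparing $m_k(x)$ and the
difference quotient with the slope of $\ell$ gives
\begin{equation}\label{eq:flat}
\big|2^k[\rho(x+2^{-k}t)-\rho(x)]-m_k(x)t\big|\le\beta_k(x),\qquad|t|\le1.
\end{equation}
If a probability density $g$ is constant on intervals of level $a$, then
\begin{equation}\label{eq:carleson}
(m_k)_{k\ge a}\text{ is a martingale under }g,\qquad
\sum_{k\ge a}\int\beta_k^2\,g\le C.
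\end{equation}

\subsection{Proofs for Section \ref{sec:lsl}}
The lemmas in this subsection are proved in Section \ref{sec:lemmas}.
The first lets us work with partitions that are neither nested nor
quite small enough. The second separates the direction of $v-\theta$
from its length.

\begin{lemma}\label{lem:part}
Let $b\ge2$, and let $\cP_n$, $n\ge0$, be partitions of $T$ with
$|\cP_n|\le b\,16^n2^{2^n}$. Then
$$
\Gamma(T,\Delta)\le C\Delta(T)\sqrt{\ln b}
+C\max_k\sum_{n\ge0}2^{n/2}\Delta(\cP_n(k)).
$$
\end{lemma}

\begin{lemma}\label{lem:reduce}
For $i\le N$ and $k\in T$, let $\varphi_{ik}$ be a random $2$-Lipschitz
function on $[-1,1]$ with $\varphi_{ik}(0)=0$. Let $m_{ik}$ and
$\beta_{ik}$ be bounded random variables with
$|\varphi_{ik}(t)-m_{ik}t|\le\beta_{ik}$ for $|t|\le1$. Suppose the
families $(\varphi_{ik},m_{ik},\beta_{ik})_{k\in T}$, $i\le N$, are
independent, and put $F_{ik}=\eps_im_{ik}+\eps_{ik}\beta_{ik}$. Then
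$$
\E\max_{k\in T}\sup_{\|u\|_1\le1}\Big|\sum_i\dev{\varphi_{ik}(X_i\tp u)}\Big|
\le C\sqrt{N\ln(2p)}+C\,\E\max_{k\in T}\sum_iF_{ik}.
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1)]
Changing one $\xi_i$ changes $\Lambda(\theta)$ by at most $2$, so the
tail bound is the bounded differences inequality. To prove
\eqref{eq:upper}, put $\rho_i(y)=\rho(X_i\tp(\theta^*-\theta)+y)$ and
$$
\varphi_{ik}(t)=2^k[\rho_i(\xi_i+2^{-k}t)-\rho_i(\xi_i)].
$$
We use only that each $\rho_i$ is $1$-Lipschitz. Writing
$\theta-v=2^{-k}u$ with $1/2<\|u\|_1\le1$ shows that
\begin{equation}\label{eq:shells}
\Lambda(\theta)\le2\sup_{k\in\mathbb Z}\sup_{\|u\|_1\le1}
\Big|\sum_i\dev{\varphi_{ik}(X_i\tp u)}\Big|.
\end{equation}
We treat $T=\{1,\ldots,L\}$ and $T=\{-L,\ldots,0\}$ separately. By Lemma
\ref{lem:reduce}, \eqref{eq:bracket} and monotone convergence, it is
enough to show in each case that $\Gamma(T,\Delta)\le C(1+K(\mu))$ for
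all $L$.

\medskip\noindent\emph{Small distances.}
Let $T=\{1,\ldots,L\}$. Let $m_{ik}(x)$ and $\beta_{ik}(x)$ be the
functions in \eqref{eq:flat} for $\rho_i$, and use their values at
$x=\xi_i$ in Lemma \ref{lem:reduce}. Fix an admissible sequence
$(\cA_n)$ and a cell $A\in\cA_n$, and put $a=\min A$, $b=\max A$. For a
vector of functions $g=(g_1,\ldots,g_N)$, write
$$
\|g\|_{(j)}^2=\frac1N\sum_i\int g_i^2f_j.
$$
With $m_k=(m_{ik})_{i\le N}$ and $\beta_k=(\beta_{ik})_{i\le N}$, define
$$
Q(k)=\|m_k\|_{(a)}^2+\sum_{j=a}^k\|\beta_j\|_{(a)}^2,\qquad k\ge a.
$$
By \eqref{eq:carleson}, $0\le Q(k)\le C$, and for $a\le k\le l$,
\begin{equation}\label{eq:energy}
Q(l)-Q(k)=\|m_l-m_k\|_{(a)}^2+\sum_{k<j\le l}\|\beta_j\|_{(a)}^2.
\end{equation}

Divide $A$ into classes according to the value of
$\lfloor4^nQ(\cdot)\rfloor$. Divide each class into its least element
$k$ and the remaining set $A'$. This gives at most $C4^n$ pieces, and
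$\Delta$ vanishes on the singletons. For a nonempty $A'$, let
$$
g_i=2\max_{j\in A'}|m_{ij}-m_{ik}|+2\max_{j\in A'}\beta_{ij}\le8.
$$
Then $|F_{ij}-F_{il}|\le g_i(\xi_i)$ for $j,l\in A'$. Doob's $L^2$
inequality and \eqref{eq:energy} give $\|g\|_{(a)}\le6\cdot2^{-n}$.
Since $g_i$ is constant on intervals of level $b$, we have
$\int g_i^2\,d\mu=\int g_i^2f_b$. By the triangle inequality in $L^2$,
$$
\Delta(A')\le\|g\|_{(b)}\le\|g\|_{(a)}+8H(a,b)\le6\cdot2^{-n}+8H(A).
$$
Let $\cP_n$ consist of all the pieces of all the cells of $\cA_n$. As
$\Delta(T)\le6$, Lemma \ref{lem:part} and (F1) yield
$$
\Gamma(T,\Delta)\le C+C\,\Gamma(T,H)\le C(1+W(\mu)).
$$

\noindent\emph{Large distances.}
Write $k=-j$ with $0\le j\le L$. The right side of \eqref{eq:shells} is
unchanged if we subtract from $\varphi_{ik}(t)$ the nonrandom function
$2^{-j}[\rho_i(2^jt)-\rho_i(0)]$. The difference is $2$-Lipschitz, and
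Lemma \ref{lem:reduce} applies to it with
$$
m_{ik}=0,\qquad\beta_{ik}=2\min(1,2^{-j}|\xi_i|).
$$
These $\beta_{ik}$ decrease as $j$ increases, and
$$
\E\beta_{ik}^2\le4\cdot2^{-j}+4\Prob\{|\xi|>2^{j/2}\}
\le\frac{C(1+\tau(\mu))^2}{\ln(j+2)}.
$$
For $r\ge0$, call $\{j:2^{2^r}\le j+2<2^{2^{r+1}}\}$ the $r$-th block.
On any subset of the union of the blocks of index at least $r$, we have
$\Delta\le C(1+\tau(\mu))2^{-r/2}$.

Let $\cP_n$ consist of the singletons from the blocks with $r<n$, the
whole blocks with $n\le r<2n$, and the union of the remaining blocks.
Then $|\cP_n|\le2^{2^n}+n+1$. For $j$ in the $r$-th block, the sum in
Lemma \ref{lem:part} is at most
$$
C(1+\tau(\mu))\Big(\sum_{n\le r/2}2^{-n/2}
+\sum_{r/2<n\le r}2^{(n-r)/2}\Big)\le C(1+\tau(\mu)).
$$
This proves \eqref{eq:upper}.
\end{proof}

The lower bound needs three more lemmas. The first allows the loss to
vary with $i$.

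\begin{lemma}\label{lem:glue}
For any $1$-Lipschitz $\rho_1,\ldots,\rho_N$, any design with
$|X_{ij}|\le1$, and any finite $V\subset\R^p\setminus\{0\}$,
$$
\E\max_{h\in V}\frac1{\|h\|_1}
\Big|\sum_i\dev{\rho_i(\xi_i+X_i\tp h)-\rho_i(\xi_i)}\Big|\le S(N,p).
$$
\end{lemma}

The second says that the histograms cannot move many times in Hellinger
distance unless they grow.

\begin{lemma}\label{lem:cover}
Let $t\le l$, $M\ge1$ and $\eta\ge0$, and suppose
$\mu\{\max_{t\le j\le l}f_j>Mf_t\}\le\eta^2$. Then for each $n\ge0$, the
set $\{t,\ldots,l\}$ can be divided into at most $1+4^n\ln(2M)$ sets of
$H$-diameter at most $2^{-n}+3\eta$.
\end{lemma}

The third provides a loss that detects such growth. It is stated in
terms of the Poisson integrals
$$
u_k(x)=\frac1\pi\int\frac{2^{-k}}{4^{-k}+(x-z)^2}\,\mu(dz).
$$
Each $u_k$ is a positive probability density, and differentiating the
kernel shows that $\ln u_k$ is $2^k$-Lipschitz. Also
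\begin{equation}\label{eq:poisson}
f_k\le7u_k,\qquad\mu\{u_k>af_k\}\le e/a\quad(a>0).
\end{equation}
The first bound holds because the kernel is at least $2^k/(2\pi)$ on
$I_k(x)$. For the second, any interval $I$ of level $k$ that meets
$\{u_k>af_k\}$ has $\mu(I)\le|I|\sup_Iu_k/a\le(e/a)\int_Iu_k$.

\begin{lemma}\label{lem:loss}
There is an absolute constant $C_1\ge1$ with the following property.
Given $w_1,\ldots,w_L\ge0$ with sum at most $1$, there is a random
$1$-Lipschitz function $\rho$ whose difference quotients
$D_k(x)=2^k[\rho(x+2^{-k})-\rho(x)]$ satisfy
$$
\E[D_k(x)-D_l(x)]^2\ge1/8
$$
whenever $1\le k\le t<j\le l\le L$ and $w_tu_j(x)\ge C_1u_t(x)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2)]
Denote the left side of \eqref{eq:lower} by $s$, and assume $s<\infty$.
Let $\rho$ be a random $1$-Lipschitz function and $U$ a random point of
$[-1,1]^p$. For $h$ in a finite set of nonzero vectors, put
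$$
D_h(x)=[\rho(x+U\tp h)-\rho(x)]/\|h\|_1.
$$
Apply Lemma \ref{lem:glue} conditionally on i.i.d.\ copies $(\rho_i,X_i)$
of $(\rho,U)$, independent of the noise, and take expectations. The
summands are then i.i.d., centered and bounded. By the central limit
theorem and Fatou's lemma,
\begin{equation}\label{eq:clt}
\E\max_h|G_h|\le s,
\end{equation}
where $G$ is a centered Gaussian vector with
$$
\E G_h^2=\E\Var_\mu(D_h),\qquad
d(h,h')^2:=\E(G_h-G_{h'})^2=\E\Var_\mu(D_h-D_{h'}).
$$
We apply \eqref{eq:clt} three times. To bound variances we use the
following consequence of the Cauchy--Schwarz inequality:
\begin{equation}\label{eq:var}
\Var_\mu(g)\ge\mu\{g=0\}\int g^2\,d\mu.
\end{equation}

\noindent\emph{The dimension.}
Take $\rho(x)=(x-1/2)_+$, $U$ uniform on $\{0,1\}^p$, and $h=e_j/2$ for
$j\le p$. Then $D_h=U_jg$, where $g=0$ on $(-\infty,0]$ and $g=1$ on
$[1,\infty)$. The variances and squared distances of $G$ are at least
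$\kappa^2/2$. By Sudakov's inequality, or directly if $p=1$,
\begin{equation}\label{eq:lowp}
\sqrt{\ln(2p)}\le Cs/\kappa.
\end{equation}

\noindent\emph{The tail.}
From now on $U=e_1$. Fix a smooth $1$-Lipschitz function $\psi$ that is
supported in $[1/2,2]$ and equals $1/4$ on $[1,5/4]$. Take
\begin{equation}\label{eq:bumps}
\rho(x)=\sum_{j=1}^n\eps_j4^j\psi(4^{-j}x).
\end{equation}
The terms have nonoverlapping supports, so $\rho$ is $1$-Lipschitz. For
$h=4^je_1$ with $j\le n$, we have $D_h=\eps_j/4$ on $[0,1]$, and
$D_h(x)=0$ for $|x|>2\cdot4^n$. By \eqref{eq:var}, the squared distances
are at least $\kappa\,\Prob\{|\xi|>2\cdot4^n\}/8$. Sudakov's inequality
gives $\Prob\{|\xi|>2\cdot4^n\}\ln n\le Cs^2/\kappa$ for all $n$. Hence
\begin{equation}\label{eq:lowtau}
\tau(\mu)\le C+Cs/\sqrt\kappa.
\end{equation}

\noindent\emph{The width.}
Let $T=\{1,\ldots,L\}$ and
$W_L=\E\max_{k\in T}\int\sqrt{f_k}\,dB<\infty$. For $n\ge0$, define
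$T_n\subset T$ by starting at $1$ and moving from each chosen $t$ to the
first $j>t$ with $H(t,j)>2^{-n}$. For $t\le j\le l$, Jensen's inequality
on intervals of level $j$ gives $\int\sqrt{f_tf_l}\le\int\sqrt{f_tf_j}$,
that is, $H(t,l)\ge H(t,j)$. So the points of $T_n$ are at mutual
distance greater than $2^{-n}$, and Sudakov's inequality gives
\begin{equation}\label{eq:net}
\ln|T_n|\le C4^nW_L^2.
\end{equation}

Take $\rho$ from Lemma \ref{lem:loss} with
$$
w_t=\sum_{n\ge0}\frac{\mathbf 1\{t\in T_n\}}{2^{n+1}|T_n|}.
$$
Toss an independent fair coin, and multiply $\rho'$ by the indicator of
$(-\infty,1)$ or of $(1/2,\infty)$ accordingly. In the first case all
the $D_k$, $k\in T$, are unchanged on $(-\infty,1/2]$ and become $0$ on
$[1,\infty)$. In the second they are unchanged on $[1/2,\infty)$ and
become $0$ on $(-\infty,0]$. Use the modified function and the vectors
$h=2^{-k}e_1$, $k\in T$, in \eqref{eq:clt}. By (F1), the resulting
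pseudometric on $T$ satisfies $\Gamma(T,d)\le Cs$. By \eqref{eq:var} and
Lemma \ref{lem:loss},
\begin{equation}\label{eq:detect}
\mu\{w_tu_j\ge C_1u_t\text{ for some }j\in(t,l]\}\le16\,d(k,l)^2/\kappa,
\qquad k\le t\le l.
\end{equation}

We now turn partitions for $d$ into partitions for $H$. Let $(\cA_n)$ be
admissible, let $A\in\cA_n$, and put $k=\min A$, $l=\max A$. Let $t$ be
the first point of $T_n$ in $[k,l]$. The elements of $A$ before $t$, or
all of $A$ if there is no such $t$, lie within $H$-distance $2^{-n}$ of
one point of $T_n$. They form one piece. For the other elements, put
$M=7C_14^n/w_t$. By \eqref{eq:poisson} and \eqref{eq:detect},
$$
\mu\Big\{\max_{t\le j\le l}f_j>Mf_t\Big\}\le16\,d(A)^2/\kappa+e\,4^{-n}.
$$
By \eqref{eq:net}, $\ln(2M)\le C4^n(1+W_L^2)$. Lemma \ref{lem:cover} thus
divides $A$ into at most $C(1+W_L^2)16^n$ pieces in all, each of
$H$-diameter at most $C2^{-n}+Cd(A)/\sqrt\kappa$. Since
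$H(T)\le\sqrt2$, (F1) and Lemma \ref{lem:part} give
$$
W_L\le C\,\Gamma(T,H)\le C\sqrt{\ln(2+W_L)}+Cs/\sqrt\kappa.
$$
The first term on the right is at most $W_L/2+C$. Letting $L\to\infty$,
we get $W(\mu)\le C+Cs/\sqrt\kappa$. Add this to \eqref{eq:lowp} and
\eqref{eq:lowtau}, and use \eqref{eq:lowp} to absorb the additive
constants. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sing}]
Suppose $\mu$ is not absolutely continuous. As it is not a point mass,
there is a compact Lebesgue null set $E$ with $0<\mu(E)<1$. Let
$n=2^N$, and list the sign vectors as $(\eta_{1j},\ldots,\eta_{Nj})$,
$j\le n$. Given $\delta\in(0,1)$, choose
$\delta=r_1>r_2>\cdots>r_{n+1}>0$ so that the open $r_j$-neighborhoods
$E_j$ of $E$ satisfy $|E_{j+1}|\le\delta r_j$. Let $\rho_i'=\eta_{ij}$ on
$E_j\setminus E_{j+1}$ for $j\le n$, and $\rho_i'=0$ elsewhere.

The quotient $[\rho_i(x+r_j)-\rho_i(x)]/r_j$ is within $2\delta$ of
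$\eta_{ij}$ on $E$, and vanishes at distance more than $2\delta$ from
$E$. As $\delta\to0$, it converges boundedly to $\eta_{ij}\mathbf1_E(x)$.
Lemma \ref{lem:glue}, with $X_i=e_1$ and $V=\{r_je_1:j\le n\}$, yields
$$
S(N,p)\ge\E\max_j\sum_i\eta_{ij}\dev{\mathbf1_E(\xi_i)}
=2N\mu(E)(1-\mu(E)).
$$

If $\mu$ is absolutely continuous, it is within total variation distance
$\delta$ of a law $\mu'$ with a bounded, compactly supported density.
Coupling the two noises and applying \eqref{eq:upper} to $\mu'$ gives
$$
S(N,p)\le4\delta N+C\sqrt N\,[\sqrt{\ln(2p)}+K(\mu')].
$$
Here $\delta>0$ is arbitrary, and $K(\mu')<\infty$ by Corollary
\ref{cor:int}, whose proof below does not use the present theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
By \eqref{eq:upper}, (c) implies (a), and (a) implies (b). Under (b),
$\mu$ has no atoms by Theorem \ref{thm:sing}. So some dyadic interval
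has positive mass, and positive mass on each side of it. The increasing
affine map of this interval onto $[0,1)$ makes $\kappa>0$. It preserves
$S$ and the finiteness of $\tau$. It also preserves the finiteness of
$W$, because it maps all sufficiently fine dyadic intervals to dyadic
intervals, with a fixed shift of level. Now (c) follows from
\eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:int}]
We have $\tau(\mu)\le\sup_{z>0}z\sqrt{\Prob\{Z>z^2\}}$, which is at most
the integral. To bound $W(\mu)$, fix $n\ge0$ and let $b=\exp(2^{2^n})$.
Under the density $f_1$, the ratios $f_j/f_1$ form a nonnegative
martingale of mean $1$. By the maximal inequality,
$$
\mu\Big\{f\le b^3f_1,\ \sup_jf_j>b^4f_1\Big\}\le b^3b^{-4}=1/b.
$$
If $f>b^3f_1$, then $f>b$ or $f_1<b^{-2}$. Moreover,
$\mu\{f_1<b^{-2}\}\le\Prob\{|\xi|>b\}+(2b+1)b^{-2}$. Therefore
$$
\mu\Big\{\sup_jf_j>b^4f_1\Big\}\le\eta_n^2:=2\Prob\{Z>2^n\ln2\}+4/b.
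$$
Lemma \ref{lem:cover} divides $\{1,\ldots,L\}$ into at most
$6\cdot16^n2^{2^n}$ sets of $H$-diameter at most $2^{-n}+3\eta_n$. By
Lemma \ref{lem:part} and (F1), $W(\mu)\le C+C\sum_n2^{n/2}\eta_n$.
Comparing the sum with the integral gives the bound. The last assertion
follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
By rescaling, assume $\delta=1$. Let
$\rho_i(t)=\gamma_i(X_i\tp\theta+t,Y_i)$. For fixed $x\in[0,1)$, the
bound \eqref{eq:shells} holds for $\Lambda(\theta+xe_1,R)$ with
$\varphi_{ik}(t)=2^k[\rho_i(x+2^{-k}t)-\rho_i(x)]$, and with $k$
restricted by $2^{-k-1}<R$.

For $1\le k\le L$, apply Lemma \ref{lem:reduce} with $m_{ik}(x)$ and
$\beta_{ik}(x)$ from \eqref{eq:flat}, and integrate over $x$. Condition
on the responses and the signs, and use \eqref{eq:carleson} with
$g=\mathbf1_{[0,1)}$. Doob's inequality, and a bound of the maximum by
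the $\ell_2$ norm, give respectively
\begin{align*}
\int_0^1\E\max_k\sum_i\eps_im_{ik}(x)\,dx&\le2\sqrt N,\\
\int_0^1\E\max_k\sum_i\eps_{ik}\beta_{ik}(x)\,dx
&\le\Big(\E\sum_{i,k}\int_0^1\beta_{ik}^2\Big)^{1/2}\le C\sqrt N.
\end{align*}
There are at most $n=2+\log_2^+R$ relevant values $k\le0$. For these,
take $m_{ik}=0$ and $\beta_{ik}=1$, so that
$\E\max_k\sum_iF_{ik}\le\sqrt{2N\ln n}$. The upper bound follows.

For sharpness it is enough to obtain each of the two terms in some
model. With $\gamma_i(t,y)=ty$ and Rademacher responses, the coefficient
is $\|\sum_iY_iX_i\|_\infty$. Choosing the other $p-1$ columns as random
signs shows that, for large $N$ and some design, its mean is at least
$c\sqrt{N\ln(2p)}$. This also covers $R<16$. For $R\ge16$, let
$n=\lfloor\log_4R\rfloor$, let $Y_i$ be uniform on $\{-1,1\}^n$, and let
$\gamma_i(\cdot,Y_i)$ be \eqref{eq:bumps} with signs $Y_{ij}$. Then
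$\Lambda(xe_1,R)\ge\frac14\max_{j\le n}|\sum_iY_{ij}|$ for all
$x\in[0,1]$. For large $N$ the mean is at least $c\sqrt{N\ln n}$.
\end{proof}

\subsection{Proof for Section \ref{sec:app}}
\begin{proof}[Proof of Theorem \ref{thm:lasso}]
By Theorem \ref{thm:main}, $\Lambda(\theta)\le M_q$ with probability at
least $1-q$. On this event, $h=\widehat\theta-\theta$ satisfies
$$
0\le\mathcal E(\widehat\theta)\le
M_q\|h\|_1+2M_q(\|\theta\|_1-\|\widehat\theta\|_1)
\le M_q(3\|h_J\|_1-\|h_{J^c}\|_1).
$$
This proves 1). Under the conditions of 2), it gives
$\min(1,\|h\|_2)\le3M_q\sqrt{|J|}/(\nu N)<1$, which proves 2).
\end{proof}

\subsection{Proof of Lemmas}\label{sec:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:part}]
Let $n_0$ be the least integer with $n_0\ge6$ and $2^{n_0-1}\ge\log_2b$.
For $n\ge n_0$ we have $|\cP_n|\le2^{2^{n+1}}$. Put $\cA_n=\{T\}$ for
$n<n_0+2$. For $n\ge n_0$, let $\cA_{n+2}$ be the common refinement of
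$\cP_{n_0},\ldots,\cP_n$. This sequence is admissible,
$\cA_{n+2}(k)\subset\cP_n(k)$ for $n\ge n_0$, and $2^{n_0}\le C\ln b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:reduce}]
By symmetrization, and because the process vanishes at $u=0$, the left
side is at most $4\E\sup_{k,u}\sum_i\eps_i\varphi_{ik}(X_i\tp u)$. By
continuity, $u$ may be restricted to a countable set. For
$t,t'\in[-1,1]$,
$$
|\varphi_{ik}(t)-\varphi_{il}(t')|\le
2|t-t'|+|m_{ik}-m_{il}|+(\beta_{ik}+\beta_{il})\mathbf1\{k\ne l\}.
$$
So (F3) applies conditionally, with
$$
\Psi_i(k,u)=\sqrt7\,(X_i\tp u,\ m_{ik},\ \beta_{ik}e_k)\in\R\times\R\times\R^T.
$$
The first coordinate contributes a constant times
$\E\|\sum_i\eps_iX_i\|_\infty\le\sqrt{2N\ln(2p)}$. The others contribute
a constant times $\E\max_k\sum_iF_{ik}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:glue}]
The left side is continuous in the design, so assume that
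$X_{11},\ldots,X_{N1}$ are distinct. Given $b>0$, take $a$ so large that
the intervals $aX_{i1}+[-b,b]$ are disjoint. Prescribing the derivative
on these intervals gives a $1$-Lipschitz $\rho$ such that
$\rho(aX_{i1}+y)-\rho_i(y)$ is constant on $[-b,b]$ for each $i$. With
$\theta=\theta^*-ae_1$, the definition of $S(N,p)$ gives the asserted
inequality for the functions $\rho(aX_{i1}+\cdot)$. Let $b\to\infty$ and
use bounded convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Let $\sigma(x)$ be the first $j\in[t,l]$ with $f_j(x)>Mf_t(x)$, or
$\infty$ if there is none. Put $g_j=f_{\min(j,\sigma)}$ for
$t\le j\le l$. By optional stopping, $g_j$ is a probability density, and
for $j\le j'$ it is the average of $g_{j'}$ on intervals of level $j$.
Since $f_j\le2f_{j-1}$, we have $g_j\le2Mf_t$. Also
$$
\int(\sqrt{f_j}-\sqrt{g_j})^2\le\int_{\{\sigma<j\}}(f_j+g_j)
=2\mu\{\sigma<j\}\le2\eta^2.
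$$
The relative entropies $Q_j=\int g_j\ln(g_j/f_t)$ lie in $[0,\ln(2M)]$.
For $j\le j'$, the averaging property gives
$$
Q_{j'}-Q_j=\int g_{j'}\ln\frac{g_{j'}}{g_j}
\ge\int(\sqrt{g_{j'}}-\sqrt{g_j})^2.
$$
Group the levels by the value of $\lfloor4^nQ_j\rfloor$. Each group has
$H$-diameter at most $2^{-n}+2\sqrt2\,\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Let $V_t=\max_{t\le j\le L}u_j/u_t\ge1$. We first show that for every
interval $I$ of length $2^{-t}$,
\begin{equation}\label{eq:weak}
|\{y\in I:V_t(y)>a\}|\le C|I|/a,\qquad a>0.
\end{equation}
Let $y\in I$, $j\ge t$ and $z\notin3I$. Since $|y-z|\ge2^{-t}$, the
kernel of $u_j$ at $y-z$ is at most twice that of $u_t$. The part of
$u_j(y)$ that comes from $3I$ is at most $M^*(y)$, the
Hardy--Littlewood maximal function of the restriction of $\mu$ to $3I$.
Thus $V_t\le2+M^*/u_t$ on $I$. As $u_t\ge\mu(3I)/(5\pi|I|)$ on $I$, the
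weak type $(1,1)$ inequality gives \eqref{eq:weak}.

Integrating \eqref{eq:weak}, and subdividing longer intervals, we obtain
\begin{equation}\label{eq:logV}
\frac1{|I|}\int_I\ln^+(wV_t)\le Cw
\qquad\text{if }w\ge0,\ |I|=2^{-k},\ k\le t.
\end{equation}

With $\ln0=-\infty$, define functions $\Phi_1=0$ and
$$
\Phi_l=\max\Big\{\Phi_{l-1},\
\max_{t<l}\Big[\Phi_t+\ln\frac{w_tu_l}{u_t}\Big]\Big\},\qquad2\le l\le L.
$$
Thus $\Phi_l$ accumulates the increases of $\ln u_j$ over disjoint
stretches of levels, and pays $\ln(1/w_t)$ for a stretch that starts at
$t$. The sequence is nondecreasing, and
\begin{equation}\label{eq:gain}
\Phi_l-\Phi_k\ge\ln(w_tu_j/u_t),\qquad k\le t<j\le l.
\end{equation}
By induction $\Phi_l$ is $3\cdot2^l$-Lipschitz, because
$3\cdot2^t+2^t+2^l\le3\cdot2^l$ for $t<l$. We also claim that
\begin{equation}\label{eq:future}
0\le\Phi_l-\Phi_k\le\ln V_k+\sum_{k<t<l}\ln^+(w_tV_t),\qquad k\le l.
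\end{equation}
Use induction on $l$, the case $l=k$ being trivial. In the definition of
$\Phi_l$, a term with $t\le k$ equals
$$
\Phi_t+\ln(w_tu_k/u_t)+\ln(u_l/u_k)\le\Phi_k+\ln V_k.
$$
A term with $k<t<l$ is at most $\Phi_t+\ln^+(w_tV_t)$. The induction
hypothesis, applied to $\Phi_t$ and $\Phi_{l-1}$, now gives
\eqref{eq:future}.

By \eqref{eq:logV}, \eqref{eq:future} and the Lipschitz bound, there is
an absolute constant $C_0$ such that for all $x$ and $k\le L$,
\begin{equation}\label{eq:bmo}
2^k\int_x^{x+2^{-k}}|\Phi_L(y)-\Phi_k(x)|\,dy\le3+C+C\sum_tw_t\le C_0.
\end{equation}
Let $\zeta$ and $\phi$ be independent and uniform on $[0,1/(4C_0)]$ and
$[0,2\pi]$, respectively. Define
$$
\rho(x)=\int_0^x\cos(\zeta\Phi_L(y)+\phi)\,dy.
$$
Then $D_k(x)=\operatorname{Re}(e^{\mathrm i\phi}z_k)$, where $z_k$ is the
average of $e^{\mathrm i\zeta\Phi_L}$ on $[x,x+2^{-k}]$. By
\eqref{eq:bmo}, $|z_k-e^{\mathrm i\zeta\Phi_k(x)}|\le1/4$.

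Take $C_1=e^{8C_0}$. Under the hypothesis of the lemma, \eqref{eq:gain}
shows that $b=(\Phi_l(x)-\Phi_k(x))/(4C_0)$ is at least $2$. Hence
$$
\E\big|e^{\mathrm i\zeta\Phi_l(x)}-e^{\mathrm i\zeta\Phi_k(x)}\big|^2
=2-\frac{2\sin b}{b}\ge1.
$$
The triangle inequality gives $\E|z_k-z_l|^2\ge1/4$. Averaging over
$\phi$, we conclude that
$\E[D_k(x)-D_l(x)]^2=\frac12\E|z_k-z_l|^2\ge1/8$.
\end{proof}

\end{document}
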